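# Learning Continuous Dictionaries in the Almost-Linear Sparsity Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global guarantees for overcomplete dictionary learning concern finitely many atoms, which must be well separated to be learned accurately. The dictionaries that arise in imaging and in neural representations are often continuous. We introduce **LOCUS** (**Loc**al **U**nmixing of **S**uperpositions), a polynomial-time algorithm that learns such a dictionary from sums of $s$ independent random atoms in $\mathbb R^M$, with $s$ linear in $M$ up to logarithmic factors. We assume that the atoms are local combinations of the columns of an unknown matrix with the restricted isometry property (RIP), and that nearby atoms are joined by chains of correlated atoms. No separation, parametric form or initialization is needed. LOCUS recovers the dictionary to any inverse-polynomial accuracy, extracts almost all summands of a new sample, and estimates any Lipschitz statistic of a single atom. We also show that moments of order below $M$ do not determine such a dictionary, and that incoherence cannot replace locality.

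## 1. Introduction

Many signals are sums of a few elementary signals, called *atoms*, taken from a large collection called a *dictionary*. An unknown dictionary must be inferred from the sums themselves. The theory of this problem models the dictionary as a matrix whose columns are the atoms.

In important applications the atoms form a continuum. In imaging through an unknown medium, an atom is the field $D(\theta)\in\mathbb R^M$ that a point source at $\theta$ produces on $M$ sensors (Moscoso et al., 2024). Sources do not sit on a grid. A coarse grid causes a model error that more data cannot remove (Chi et al., 2011), while a fine grid makes neighboring atoms nearly parallel. Neural network activations are likewise now modeled as sums of points on unknown manifolds (Bhalla et al., 2026; Fel et al., 2026). We ask whether a continuous dictionary can be learned in polynomial time, at nearly the sparsity that compressed sensing tolerates when the dictionary is known.

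### 1.1 Prior Work

Spielman et al. (2012) learn square dictionaries at sparsity about $\sqrt M$, and Sun et al. (2017) reach linear sparsity. Arora et al. (2014) and Agarwal et al. (2014) treat incoherent overcomplete dictionaries below $\sqrt M$. Awasthi and Vijayaraghavan (2018) allow semirandom supports. Sum-of-squares methods tolerate larger sparsity and need no incoherence, but their polynomial-time guarantees have constant error (Barak et al., 2015; Ma et al., 2016). Overcomplete independent component analysis achieves small error when the tensor powers of the atoms are robustly linearly independent (Goyal et al., 2014), which is impossible for a continuum.

Our starting point is the work of Novikov and White (2022). They learn RIP dictionaries with $M\,\mathrm{polylog}\,M$ atoms at sparsity about $M/\log^6M$, to arbitrary accuracy. Christie et al. (2026) analyze a simpler iteration for orthogonal dictionaries. All of these results concern finite dictionaries.

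Recovery off the grid is well understood when the dictionary is *known* (Tang et al., 2013; Candès and Fernandez-Granda, 2014; Butucea et al., 2022). For a given generic dictionary of manifolds, uniqueness of decompositions is shown in arXiv:2612.35140. Soh and Chandrasekaran (2019) learn one parametric infinite family, the linear images of rank-one matrices, with a local convergence guarantee.

In statistics, learning a law from sums of independent draws is called decompounding (Buchmann and Grübel, 2003). With a fixed number of summands it is ill-posed in general (Belomestny et al., 2024). Treating the other summands as Gaussian noise leads to deconvolution, where the optimal rates are logarithmic even for smooth manifolds (Genovese et al., 2012).

### 1.2 Our Contribution

We give what is, to our knowledge, the first global polynomial-time guarantee for learning an overcomplete continuous dictionary from superpositions (Theorem 4.1). The error decays polynomially in the number of samples. The theorem covers sources at arbitrary positions in a random medium, overcomplete families of feature manifolds, and finite dictionaries with nearly parallel or linearly dependent atoms. The degree of the polynomial in the theorem is an absolute constant.

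The algorithm also splits a new sample into its summands, missing a vanishing fraction of them. This guarantee does not depend on the covering number of the dictionary, which may be superpolynomial.

We require independent summands, so in the finite case our atoms are drawn with replacement, unlike those of Novikov and White. Our exponents are large, and we make no claim of practical efficiency.

### 1.3 Intuition

Following Novikov and White, we use weighted covariance matrices to learn subspaces before atoms. Their subspaces belong to samples. Ours belong to small *patches* of the dictionary. A patch may contain infinitely many atoms, but its span has low dimension, and even a blurred filter determines that span very accurately.

We then use the spans to remove interference from individual samples. Once we know which patches a sample involves, least squares separates an isolated atom from the others. This step reveals the fine structure of the dictionary, which low-order moments cannot see.

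Three difficulties arise.

1. We need averages over one atom, but observe only sums. Adding samples gives sums of $s,2s,3s,\dots$ atoms, and we extrapolate back to one. This adapts simulation–extrapolation (Cook and Stefanski, 1994).
2. We need to find a patch without initialization. We pass to tensor powers, as in Bhaskara et al. (2014), and reweight until the covariance has a spectral gap. This covariance is nearly banded in hidden coordinates, so its leading eigenvector is localized. The localization argument is of the kind used by Demko et al. (1984).
3. Nearby atoms can almost cancel and escape detection. We find them by a greedy pursuit over patches, related to those of Needell and Tropp (2009) and Fannjiang and Liao (2012).

## 2. Conventions and Data Model

**Definition 2.1 (Continuous dictionary learning).** Let $\mu$ be an unknown probability measure on the unit ball of $\mathbb R^M$. Its support $\mathcal D$ is the *dictionary*, and the points of $\mathcal D$ are the *atoms*. A *sample* is
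$$y=a_1+\dots+a_s+e,$$
where the $a_j$ are independent with law $\mu$. The noise $e$ has norm at most $\eta$ and may depend on the $a_j$. Given independent samples, recover $\mathcal D$ in Hausdorff distance.

Coefficients are absorbed into the atoms. A matrix with columns $d_i$ and random signs corresponds to the uniform law on $\{\pm d_i\}$.

### 2.1 Notation and Conventions

We write $\|\cdot\|$ for the Euclidean and operator norms, $\Pi_V$ for orthogonal projection onto $V$, and $\lambda_j$ for the $j$th largest eigenvalue. The total mass of a measure $\nu$ is $|\nu|$. Constants written $C$ or $O(1)$ are absolute. We count arithmetic operations on real numbers, and allow Gaussian sampling and eigendecomposition at polynomial cost. The algorithm knows $s$ and the numerical parameters of the following definition.

### 2.2 Restricted Isometry Property and Recovery Conditions

**Definition 2.2 (Good dictionaries).** Let $m,L,n,K$ be positive integers with $\sqrt M\le n\le\min(M,K)$. Let $0<\beta\le 1/2$ and $\delta=1/(m^4L)$. We call $\mu$ *good* if there is a matrix $\Phi\in\mathbb R^{M\times K}$, with columns $\phi_i$, for which G.1–G.3 hold.

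**G.1 (Sparse atoms).** For all $n$-sparse $x$,
$$(1-\delta)\|x\|^2\le\|\Phi x\|^2\le(1+\delta)\|x\|^2.$$
Every atom satisfies $\|a\|^2\ge1/m$ and has the form $a=\Phi\psi(a)$ for an $m$-sparse *code* $\psi(a)$.

An atom *uses* the columns in the support of its code. Two atoms are one *step* apart if they use a common column. Let $B_r(a)$ be the set of atoms at most $r$ steps from $a$.

**G.2 (Locality).** For every atom $a$, the atoms of $B_{L^6}(a)$ together use at most $m$ columns and have mass at most $m/n$.

**G.3 (Connectivity).** If $a'\in B_{5L}(a)$ and $\mu(\mathcal N)<\beta$, there are atoms $a=b_0,b_1,\dots,b_q=a'$ with $q\le L^2$ such that $|\langle b_{j-1},b_j\rangle|\ge1/m$ for all $j$ and $b_1,\dots,b_{q-1}\notin\mathcal N$.

One should think of $m$ and $L$ as polylogarithmic and of $n$ as $M/\mathrm{polylog}\,M$. Condition G.1 resembles the double sparsity model of Rubinstein et al. (2010). Here, however, $\Phi$ is unknown and generally not identifiable, and we never estimate it.

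**Blocks.** Suppose G.1 holds and the columns are partitioned into blocks of size at most $m$. Suppose each atom uses one block, and each block has probability at most $m/n$. Then G.2 holds, and so does G.3 in each of the following cases.

- Any two atoms of a block satisfy $|\langle a,a'\rangle|\ge1/m$. The law within the block is otherwise arbitrary. Finite RIP dictionaries are the case of one-column blocks.
- The atoms are unit vectors, any two in a block are joined by a curve of atoms of length at most $L$, and every Euclidean ball of radius $1/10$ about an atom has mass at least $\beta$. Here $m\ge2$ and $L\ge11$. To build a chain, mark the curve at intervals of $1/10$ and pick an atom outside $\mathcal N$ near each mark.

**Sources in a random medium.** Fix $d\ge1$, $\gamma\in(0,1]$ and $c_0>0$. Let $\kappa:\mathbb R^d\to\mathbb R$ be a $C^1$ function such that, for all $x$,
$$|\kappa(x)|+\|\nabla\kappa(x)\|\le c_0^{-1}e^{-c_0\|x\|^\gamma},\qquad c_0\le\sum_{i\in\mathbb Z^d}\kappa(x-i)^2\le\tfrac12 .$$
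Let $K=\Lambda^d\ge M$ with $\Lambda$ an integer. Let $\Phi$ have independent $N(0,1/M)$ entries, and index its columns by $\mathbb Z^d$ modulo $\Lambda$. Put
$$D(\theta)=\sum_{i\in\mathbb Z^d}\kappa(\theta-i)\phi_i,\qquad y=\sum_{j=1}^s\pm D(\theta_j),\tag{1}$$
with independent uniform signs and independent uniform positions $\theta_j\in(\mathbb R/\Lambda\mathbb Z)^d$. The coordinates of $D$ are independent Gaussian random fields. Appendix A.4 shows that this dictionary is good after a negligible truncation.

When $\delta\le1/3$, good dictionaries have the following properties, proved in Appendix A.1.

- **C.1.** If $x,x'$ are supported in one set of at most $n$ columns, then $|\langle\Phi x,\Phi x'\rangle-\langle x,x'\rangle|\le\delta\|x\|\|x'\|$.
- **C.2.** If $E_1,E_2,\dots$ are spanned by disjoint column sets of total size at most $n$, then $\|\Pi_{E_1}\Pi_{E_2}\|\le2\delta$ and $\sum_j\|\Pi_{E_j}r\|^2\le2\|r\|^2$ for all $r$.
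- **C.3.** For every unit vector $u$, $\mathbb E\langle u,a\rangle^2\le8m/n$.

## 3. Algorithm

### 3.1 Algorithm Overview

LOCUS has three stages.

1. **Patch recovery** covers almost all of $\mu$ by patches, and learns their spans and a distance between them.
2. **Local unmixing** extracts from a sample the sum of its atoms near a given patch.
3. **Atom recovery** lists isolated atoms and rejects sums of colliding atoms.

For a target accuracy $\varepsilon\le1/4$, set
$$Z=\frac{MK}{\varepsilon\beta},\qquad \xi=Z^{-A_0},\qquad t=1+\Big\lceil\frac{4\log K}{\log n}\Big\rceil,\qquad \tau=\frac1{4m},\qquad\sigma=\frac{\tau}{4\sqrt L},$$
where $A_0$ is a large absolute constant. Since $n\ge\sqrt M$, we have $M^t\le Z^8$. Throughout, $g\sim N(0,I_M)$.

### 3.2 Extrapolation

For a function $\varphi$ on the nonnegative integers, let $\mathrm{Ext}_J(\varphi)$ be the value at $1$ of the polynomial of degree below $J$ that interpolates $\varphi$ at $0,s,\dots,(J-1)s$.

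A *smoothed moment* is a number $\mathbb E[G(a)p(a)]$, where $p$ is a monomial of degree at most $4t+2$ and
$$G(x)=\mathbb P(\Pi_Vx+\sigma g\in\mathcal E),\qquad \dim V\le m+1.$$
Here $V$ is known, and membership in $\mathcal E$ can be tested in $Z^{O(1)}$ operations. To estimate a smoothed moment, we first estimate $\mathbb Ea$ by a vector $b$. We then apply $\mathrm{Ext}_J$, with $J=\lceil20\log_2(1/\xi)\rceil$, to
$$\varphi(k)=\mathbb E\,(Gp)\Big(b+\sum_{j\le k}(a_j-b)\Big).\tag{2}$$
Each value $\varphi(is)$ is estimated by averaging over sums of $i$ fresh samples.

### 3.3 Patch Recovery

For a measure $\nu$ and a unit vector $v\in(\mathbb R^M)^{\otimes t}$, define
$$F(v)=\int\langle v,a^{\otimes t}\rangle^4d\nu,\qquad Q(v)=\int\langle v,a^{\otimes t}\rangle^2\,a^{\otimes t}(a^{\otimes t})^Td\nu .$$

> **Algorithm 1 (Seed).** *Input:* the moments of $\nu$ up to order $4t+2$.
> 1. Let $v$ maximize $F$ among the $t$th tensor powers of the coordinate vectors.
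> 2. While $\lambda_2(Q(v))>0.6F(v)$, take a unit vector $v'\perp v$ in the span of the top two eigenvectors of $Q(v)$, and replace $v$ by whichever of $(v\pm v')/\sqrt2$ has larger $F$.
> 3. Let $z$ be the top unit eigenvector of $Q(v)$.
> 4. Return the top unit eigenvector $u$ of $\int\langle v,a^{\otimes t}\rangle^2\langle z,a^{\otimes t}\rangle^2aa^Td\nu$.

Given seeds $u_1,u_2,\dots$, say that seed $\ell$ *fires* at $x$ if $|\langle u_\ell,x+\sigma g\rangle|>\tau$. Let $h_\ell(x)$ be the probability that it fires, and $\chi_\ell(x)$ the probability that it fires while no earlier seed does. Put $w_\ell=1-\sum_{j\le\ell}\chi_j$. Then $\chi_\ell\le h_\ell$, $0\le w_\ell\le1-h_\ell$, and $\chi_\ell$ is $(1/\sigma)$-Lipschitz. The Gaussian tail bound gives
$$h_\ell(x)\le e^{-L}\ \text{ if }|\langle u_\ell,x\rangle|\le\tau/2,\qquad h_\ell(x)\ge1-e^{-L}\ \text{ if }|\langle u_\ell,x\rangle|\ge2\tau.\tag{3}$$

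We call each index $\ell$ a *patch*. Let $\widehat\Sigma_\ell$ be a symmetric estimate of $\Sigma_\ell=\mathbb E[h_\ell(a)aa^T]$, whose entries are smoothed moments. For a set $\mathcal S$ of patches, let $U(\mathcal S)$ be the span of the eigenvectors of $\sum_{\ell\in\mathcal S}\widehat\Sigma_\ell$ with eigenvalue above $\xi^5$. Write $V_\ell=U(\{\ell\})$, and let $\Pi_\ell$ project onto $V_\ell+\mathbb Ru_\ell$.

> **Algorithm 2 (Patch Recovery).** For $\ell=1,2,\dots$:
> 1. Estimate each moment of $\nu=w_{\ell-1}\mu$ through the smoothed moments in $\mathbb E\,p(a)-\sum_{j<\ell}\mathbb E[\chi_j(\Pi_ja)p(a)]$.
> 2. If the estimate of $|\nu|$ is at most $\xi/10$, stop.
> 3. Compute $u_\ell$ by Algorithm 1, then $\widehat\Sigma_\ell$ and $V_\ell$.

Let $P$ be the number of patches found. Two patches *touch* if $\|\Pi_{V_\ell}\Pi_{V_{\ell'}}\|\ge1/(2m)$. Let $\rho(\ell,\ell')$ be the distance in the touching graph, divided by $L^2$ and rounded up. This is a metric, possibly taking the value $\infty$. We write $\mathcal S^{+r}$ and $\ell^{+r}$ for the patches within $\rho$-distance $r$ of $\mathcal S$ and of $\ell$.

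### 3.4 Local Unmixing

> **Algorithm 3 (Local Unmixing).** *Input:* a noisy sum $y$ of $k$ atoms, and a patch $\ell$.
> 1. Start with $\mathcal S=\emptyset$ and repeat $L$ times:
> $$r=y-\Pi_{U(\mathcal S)}y,\qquad\mathcal T=\Big\{j:\|\Pi_{U(j^{+L})}r\|>\frac{\|r\|}{8\sqrt k}\Big\},\qquad\mathcal S\leftarrow(\mathcal S\cup\mathcal T)^{+L}.$$
> 2. For $i=1,\dots,L$, let $\mathcal I_i=\ell^{+2iL}$ and $\mathcal O_i=\mathcal S\setminus\ell^{+(2i+2)L}$. Minimize $\|y-v-v'\|$ over $v\in U(\mathcal I_i)$ and $v'\in U(\mathcal O_i)$.
> 3. Return $\mathrm{Loc}_\ell(y)=v$ for the $i$ with the smallest residual.

### 3.5 Atom Recovery

**Demixing.** Given a sample $y$, compute $v_\ell=\mathrm{Loc}_\ell(y)$ for every patch. Call $\ell$ *active* if $\|v_\ell\|\ge1/(2\sqrt m)$ and $\|\Pi_{V_\ell}v_\ell\|\ge\|v_\ell\|/2$. Choose a maximal set of active patches at pairwise distance at least $3$, and list their vectors $v_\ell$.

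**Statistics.** To estimate $\mathbb Ef(a)$, we treat each patch $\ell$ separately. Let $\mathcal R=\ell^{+3L^2}\setminus\ell^{+2L}$. Let $\Gamma_\ell$ be the linear map that vanishes on $U(\mathcal R)$ and is the identity on $U(\ell^{+1})$ and on $(U(\ell^{+1})+U(\mathcal R))^\perp$. For $i<J'=\lceil\log_2(2P/\varepsilon\beta)\rceil$, estimate
$$\mathbb E\,(\chi_\ell f)\big(\Gamma_\ell\,\mathrm{Loc}_\ell(y_1+\dots+y_i)\big)\tag{4}$$
to accuracy $\xi$, reading the argument as $0$ when $i=0$. Regard (4) as a value at the node $is$, apply $\mathrm{Ext}_{J'}$, and sum over $\ell$.

**Dictionary.** Demix $\lceil6\beta^{-1}\log Z\rceil$ samples. For each listed vector $b$, let $f_b(x)=\min\{1,(4-\|x-b\|/\varepsilon)_+\}$. Put $b$ in $\widehat{\mathcal D}$ if the estimate of $\mathbb Ef_b(a)$ is at least $\beta/2$.

### 3.6 Time Complexity

All matrices have order at most $M^t$, and we show below that $P\le M^{7t}$. Extrapolation has logarithmic order, so it magnifies sampling errors only polynomially. Every stage therefore takes a number of samples and operations polynomial in $Z$.

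## 4. Main Results

**Theorem 4.1.** *There is an absolute constant $A$ with the following property. Let $\mu$ be good, let $0<\varepsilon\le1/4$ and $Z=MK/(\varepsilon\beta)$, and suppose that*
$$L\ge A\log Z,\qquad s\le\frac{n}{m^6L^3},\qquad\eta\le Z^{-A}.$$
*LOCUS performs each of the following tasks with at most $Z^A$ samples and operations, and succeeds with probability at least $1-1/Z$.*

1. ***Dictionary recovery.*** *It returns a finite set $\widehat{\mathcal D}$, every point of which is within $4\varepsilon$ of an atom. Every atom whose Euclidean $\varepsilon$-ball has mass at least $\beta$ is within $4\varepsilon$ of $\widehat{\mathcal D}$.*
2. ***Demixing.*** *It returns a decoder that maps a new sample to a list of at most $s$ vectors, in at most $Z^A$ operations. Each summand of the new sample is within $\varepsilon$ of a listed vector with probability at least $1-2sm/n$.*
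3. ***Statistics.*** *Given evaluation access to a $(1/\varepsilon)$-Lipschitz function $f:\mathbb R^M\to[-1,1]$, it estimates $\int f\,d\mu$ to within $\varepsilon\beta$.*

A Gaussian matrix with $K\ge M$ satisfies the RIP in G.1 with $n$ of order $M/(m^8L^3)$. For bounded $m$ and polynomial $Z$, the permitted sparsity is then of order $M/\log^6M$. This matches the regime of Novikov and White, with any polynomial number of columns.

**Corollary 4.2 (Sources off the grid).** *In model (1), there is $B=B(d,\gamma,c_0)$ such that the following holds for $\varepsilon\le1/4$ and*
$$s\le M/\log^B(K/\varepsilon).$$
*Knowing neither $\Phi$ nor $\kappa$, LOCUS recovers $\{\pm D(\theta)\}$ to Hausdorff distance $5\varepsilon$ with probability at least $1-2/K$. It uses at most $(K/\varepsilon)^B$ samples and operations.*

The next two theorems, stated in the setting of Theorem 4.1, describe the first two stages.

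### 4.1 Guarantees for Patch Recovery

**Theorem 4.3 (Patch recovery).** *With probability at least $1-Z^{O(1)}\xi$, Algorithm 2 stops with $P\le M^{7t}$ and $\mathbb E\,w_P(a)\le\xi$, and the following holds. There are column sets $S_\ell$, a set of* regular *atoms of mass at least $1-\xi$, and a patch $\ell(a)$ for each regular atom, called its* label. *Writing $E(\mathcal S)$ for the span of the columns in $\bigcup_{\ell\in\mathcal S}S_\ell$, we have:*

- **P.1.** *A regular atom $a$ uses only columns of $S_{\ell(a)}$. It is within $\xi$ of $U(\mathcal S)$ whenever $\ell(a)\in\mathcal S$.*
- **P.2.** *Every $v\in U(\mathcal S)$ is within $\xi\|v\|$ of $E(\mathcal S)$. The seed $u_\ell$ is within $\tau/10$ of $E(\{\ell\})$.*
- **P.3.** *If $\rho(\ell,\ell')\ge2$, then $S_\ell\cap S_{\ell'}=\emptyset$.*
- **P.4.** *The patches of $\ell^{+3L^2}$ have at most $m$ columns in total, and the regular atoms with these labels have mass at most $m/n$.*

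### 4.2 Guarantees for Local Unmixing

Call $a_1,\dots,a_k$ *typical* if all are regular and every ball $\ell^{+3L^2}$ contains fewer than $L$ of their labels, counted with multiplicity.

**Theorem 4.4 (Local unmixing).** *Assume the conclusions of Theorem 4.3, and let $1\le k\le Ls$. Then $k$ independent atoms are typical with probability at least $1-2k\xi$. If they are typical and $\|y-\sum_ja_j\|\le\xi$, then for every patch $\ell$ there is a set $I\subseteq\{1,\dots,k\}$ with*
$$\Big\|\mathrm{Loc}_\ell(y)-\sum_{j\in I}a_j\Big\|\le120k\xi .$$
*This set contains every $j$ with $\rho(\ell(a_j),\ell)\le2L$ and no $j$ with $\rho(\ell(a_j),\ell)>2L^2+L$.*

### 4.3 Obstructions

**Proposition 4.5.** *Let $M$ and $s$ be even.*

1. *There are two good dictionaries, with $m=4$ and $n=K=M$, that are at Hausdorff distance $1/(2M^2)$ and whose noiseless samples have the same moments of every order below $M$.*
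2. *There are two dictionaries at the same distance that cannot be distinguished with probability $2/3$ from fewer than $2^M/(3s)$ noiseless samples. Each lies on $M/2$ equally likely line segments. All atoms have norm at least $1/2$, and atoms on different segments have inner product at most $M^{-2}$ in absolute value.*

Thus no method using only moments of order below $M$ can give Theorem 4.1. Nor can G.2 be replaced by near-orthogonality of distant atoms.

## 5. Proofs of Theoretical Guarantees

We choose $A_0$ large and then $A$ much larger. The constants $C$ and $O(1)$ depend on neither. Hence any factor $Z^{O(1)}$ is at most $\xi^{-1/6}$, and $e^{-L},\eta\le\xi^{40}$. The hypotheses also give $m^6L^3\le n\le M$ and $t/L\le C/A$.

### 5.1 Proofs for Extrapolation

Let $\Delta\varphi(k)=\varphi(k+1)-\varphi(k)$. The following lemma is proved in Appendix A.2.

**Lemma 5.1.** *For $J\ge2$, $\mathrm{Ext}_J(\varphi)=\sum_{i<J}c_i\varphi(is)$ with $\sum_i|c_i|\le2^J$, and*
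$$|\varphi(1)-\mathrm{Ext}_J(\varphi)|\le s^J\max_{0\le k\le Js}|\Delta^J\varphi(k)|.$$

**Lemma 5.2.** *Every smoothed moment can be estimated to within $\xi^{11}$, with probability at least $1-\xi$, at cost $\xi^{-O(1)}$.*

*Proof.* Averaging $y/s$ gives $b$ with $\|b-\mathbb Ea\|\le1/n$, except with probability $\xi/2$. Put $\bar a=a-b$. Then $\|\bar a\|\le3$, and C.3 gives $\mathbb E\|\Pi_V\bar a\|^2\le17m^2/n$. The desired moment is $\varphi(1)$, with $\varphi$ as in (2).

The $j$th derivative of the Gaussian density is that density times a Hermite tensor. Cauchy–Schwarz therefore gives, for $j\le2J$,
$$|\partial_{z_1}\cdots\partial_{z_j}G|\le\sqrt{j!}\,\prod_{i}\frac{\|\Pi_Vz_i\|}{\sigma}\le\prod_i\frac{\sqrt{2J}\,\|\Pi_Vz_i\|}{\sigma}.\tag{5}$$
Let $TH(x)=\mathbb EH(x+\bar a)$, so that $\Delta^J\varphi(k)=T^k(T-I)^J(Gp)(b)$. By Taylor's formula,
$$(T-I)H(x)=\partial_{\mathbb E\bar a}H(x)+\int_0^1(1-\theta)\,\mathbb E\,\partial_{\bar a}^2H(x+\theta\bar a)\,d\theta .$$
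Applying this $J$ times produces $2^J$ terms. Each averages a derivative of $Gp$ of order at most $2J$, at points of norm $O(Js)$. Each application contributes either the direction $\mathbb E\bar a$, or two copies of its own independent $\bar a$.

Expand by the product rule, and let $q=\deg p$. At most $(2J+1)^q$ terms are nonzero, and in each the derivative of $p$ is at most $M^{O(q)}$. At least $J-q$ of the applications send no direction to $p$. Since $J\le L$, each of these contributes to (5) an independent factor with expectation at most
$$\max\Big\{\frac{\sqrt{2J}}{n\sigma},\ \frac{34Jm^2}{n\sigma^2}\Big\}\le\frac{10^4m^4L^2}{n}\le\frac1{4s}.$$
Each remaining application contributes at most $M^{O(1)}$. Therefore
$$s^J|\Delta^J\varphi(k)|\le(2s)^J(4s)^{-(J-q)}M^{O(q)}\le2^{-J}Z^{O(1)}\le\xi^{12}.$$

The extrapolation weights have absolute sum at most $2\xi^{-20}$. By Lemma 5.1, it suffices to estimate each $\varphi(is)$ to within $\xi^{32}$. On the relevant ball, $Gp$ is bounded by $Z^{O(1)}$ and is $Z^{O(1)}$-Lipschitz, so the noise causes a bias of at most $Z^{O(1)}\eta\le\xi^{33}$. Hoeffding's inequality, with one draw of $g$ per term, completes the proof. ∎

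### 5.2 Finding a Patch

Let $\Omega_i$ be the set of columns used by the atoms that use column $i$. By G.2, $|\Omega_i|\le m$. Let $\Psi$ be the submatrix of $\Phi^{\otimes t}$ with column indices in $\bigcup_i\{i\}\times\Omega_i^{t-1}$. Then $a^{\otimes t}=\Psi\,\psi(a)^{\otimes t}$ for every atom. The next lemma is proved in Appendix A.3.

**Lemma 5.3.** $\|\Psi^T\Psi-I\|\le\delta_1:=6t/(m^2L)$.

**Lemma 5.4 (Seed).** *Let $0\le\nu\le\mu$ have mass at least $\xi/20$, and suppose its moments are given to within $\xi^{3/2}$. Then Algorithm 1 stops after $O(\log(1/\xi))$ iterations, and its output satisfies*
$$\nu\{a:|\langle u,a\rangle|\ge2\tau\}\ge|\nu|M^{-6t}.$$
*Moreover, for some atom $a_*$, the vector $u$ is within $\tau/10$ of the span of the columns used by $B_{L-1}(a_*)$.*

*Proof.* Put $F_0=|\nu|M^{-5t}$. The values of $F$, and the matrices formed by the algorithm, have errors of norm at most $M^{O(t)}\xi^{3/2}\le\xi^{1/4}F_0$. We may assume $\xi^{1/4}\le\delta_1^2\le10^{-6}$.

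*The loop creates a spectral gap.* Every atom has a coordinate of size at least $1/M$. Hence the initial vector satisfies $F(v)\ge F_0$. For orthonormal $v,v'$,
$$\frac12\sum_\pm F\Big(\frac{v\pm v'}{\sqrt2}\Big)=\frac14\Big(F(v)+6\,v'^TQ(v)v'+F(v')\Big).$$
If the loop continues, then $v'^TQ(v)v'\ge0.59F(v)$, so $F$ grows by a factor of at least $1.1$. Since $F\le1$, the loop stops in the stated number of iterations. At that point $Q=Q(v)$ satisfies
$$\lambda_2(Q)\le0.61F(v)\le0.61\lambda_1(Q).$$

*The gap forces localization.* Write $Q=\Psi Q_0\Psi^T$, where
$$Q_0=\int\langle v,a^{\otimes t}\rangle^2\,\psi(a)^{\otimes t}(\psi(a)^{\otimes t})^Td\nu .$$
Let $\lambda=\lambda_1(Q_0)$, with unit eigenvector $z_0$. By Lemma 5.3, the nonzero eigenvalues of $Q$ are within factors $1\pm\delta_1$ of those of $Q_0$. Thus $\lambda_2(Q_0)\le2\lambda/3$.

As $\Psi$ is injective, $z_0$ has at most $M^t$ coordinates. Some coordinate vector $\mathbf e$ therefore has $|\langle z_0,\mathbf e\rangle|\ge M^{-t/2}$. Since $z_0$ is in the range of $Q_0$, some atom $a_*$ has $\langle\psi(a_*)^{\otimes t},\mathbf e\rangle\ne0$. Set
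$$x=\frac{(Q_0/\lambda)^{L-2}\mathbf e}{\langle z_0,\mathbf e\rangle},\qquad\text{so that}\qquad\|x-z_0\|\le(2/3)^{L-2}M^{t/2}\le\delta_1 .$$
Atoms with no common column have orthogonal codes. By induction on $r\ge1$, the vector $Q_0^r\mathbf e$ lies in the span of $\{\psi(a)^{\otimes t}:a\in B_r(a_*)\}$. Hence $x\perp\psi(a)^{\otimes t}$ whenever $a\notin B_{L-1}(a_*)$.

We use the Davis–Kahan theorem in the following form (Yu et al., 2015): the top unit eigenvectors of symmetric matrices $H,H'$ agree, up to sign, within $3\|H-H'\|/(\lambda_1(H)-\lambda_2(H))$. Let $W$ be the isometry in the polar decomposition of $\Psi$, so that $\|\Psi-W\|\le\delta_1$. The estimate of $Q$ is within $4\delta_1\lambda$ of $WQ_0W^T$. After a choice of sign, $\|z-Wz_0\|\le C\delta_1$, and so $\|\Psi^Tz-x\|\le C\delta_1$.

*Returning to $\mathbb R^M$.* Let $\omega$ be the probability measure proportional to $\langle v,a^{\otimes t}\rangle^2\langle z,a^{\otimes t}\rangle^2d\nu$. Its normalizer is $z^TQz\ge0.9\lambda\ge F_0/2$. Outside $B_{L-1}(a_*)$ we have $\langle z,a^{\otimes t}\rangle=\langle\Psi^Tz-x,\psi(a)^{\otimes t}\rangle$. Consequently
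$$\omega\big(B_{L-1}(a_*)^c\big)\le\frac{\lambda\|\Psi^Tz-x\|^2}{0.9\lambda}\le C\delta_1^2 .$$
After normalization, the matrix in step 4 is thus within $C\delta_1^2$ of $H=\int_{B_{L-1}(a_*)}aa^Td\omega$. This matrix has rank at most $m$ and trace at least $0.9/m$, so the eigenvalue belonging to $u$ is at least $0.8/m^2$. The eigenvalue equation gives
$$\mathrm{dist}(u,\mathrm{range}\,H)\le Cm^2\delta_1^2\le\tau/10 .$$
Also $\int\langle u,a\rangle^2d\omega\ge1/(2m^2)$. Since $|\langle u,a\rangle|\le1$ and $2\tau=1/(2m)$, the set $\{|\langle u,a\rangle|\ge2\tau\}$ has $\omega$-mass at least $1/(4m^2)$. Its $\nu$-mass is therefore at least $F_0/(8m^2)\ge|\nu|M^{-6t}$. ∎

### 5.3 Proof of Theorem 4.3

The first $M^{7t}+1$ iterations request $Z^{O(1)}$ smoothed moments. We work on the event that all of them are accurate to $\xi^{11}$. In particular, $\|\widehat\Sigma_\ell-\Sigma_\ell\|\le\xi^{10}$. We argue by induction, assuming that Lemma 5.4 applied to each seed found so far.

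*Spans.* Let $a_\ell^*$ be the atom supplied by Lemma 5.4, and let $S_\ell$ be the set of columns used by $B_L(a^*_\ell)$. An atom outside $B_L(a^*_\ell)$ shares no column with $B_{L-1}(a^*_\ell)$. By C.2 it satisfies $|\langle u_\ell,a\rangle|\le\tau/10+2\delta\le\tau/2$. Thus (3) gives
$$h_\ell(a)\le e^{-L}\qquad\text{for }a\notin B_L(a^*_\ell).\tag{6}$$
It follows that $\widehat\Sigma=\sum_{\ell\in\mathcal S}\widehat\Sigma_\ell$ is within $2M^{7t}\xi^{10}$ of a matrix with range in $E(\mathcal S)$. Every $v\in U(\mathcal S)$ equals $\widehat\Sigma v'$ for some $v'$ with $\|v'\|\le\xi^{-5}\|v\|$. This proves P.2, which implies $\dim V_\ell\le m$.

Each $\Sigma_\ell$ is positive semidefinite, so
$$z^T\Sigma_\ell z\le z^T\widehat\Sigma z+M^{7t}\xi^{10}\le2\xi^5\qquad\text{for }\ell\in\mathcal S\text{ and unit }z\perp U(\mathcal S).\tag{7}$$
Write $d_\ell(a)=\mathrm{dist}(a,V_\ell)$. Summing (7) over an orthonormal basis of $V_\ell^\perp$ gives
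$$\mathbb E[h_\ell d_\ell^2]\le2M\xi^5.\tag{8}$$

*Continuing the induction.* Since $\Pi_\ell u_\ell=u_\ell$, both $\chi_\ell(a)$ and $\chi_\ell(\Pi_\ell a)$ lie in $[0,h_\ell(a)]$. Their difference is therefore at most
$$\min(h_\ell,d_\ell/\sigma)\le(h_\ell d_\ell^2/\sigma^2)^{1/3}.$$
By (8) and Jensen's inequality, the moments computed in the next iteration have error at most $Z^{O(1)}\xi^{5/3}\le\xi^{3/2}$. If the algorithm does not stop, then $|\nu|\ge\xi/20$ and Lemma 5.4 applies again.

By (3), the new seed reduces the remaining mass by at least $|\nu|M^{-6t}-e^{-L}\ge|\nu|M^{-6t}/2$. Hence $P\le2M^{6t}\log(20/\xi)+1\le M^{7t}$. At termination, $\mathbb E\,w_P\le\xi/8$.

*Regular atoms.* Let $\ell(a)$ be the first index maximizing $h_\ell(a)$. Call $a$ regular if
$$w_P(a)\le\tfrac12\qquad\text{and}\qquad a^T(\Sigma_{\ell(a)}+\xi^5I)^{-1}a\le\xi^{-2}.$$
The first condition fails on mass at most $\xi/4$. Where it holds, $h_{\ell(a)}(a)\ge1/(2P)$, and so $a\in B_L(a^*_{\ell(a)})$ by (6). For each $\ell$ we have $\mathbb E[h_\ell(a)\,a^T(\Sigma_\ell+\xi^5I)^{-1}a]\le M$. By Markov's inequality, the second condition removes further mass at most $2P^2M\xi^2\le\xi/2$.

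Let $a$ be regular with $\ell(a)\in\mathcal S$, and let $z\perp U(\mathcal S)$ be a unit vector. Cauchy–Schwarz and (7) give $\langle z,a\rangle^2\le\xi^{-2}\cdot3\xi^5\le\xi^2$. This proves P.1.

*The metric.* By P.2 and C.2, if $\mathcal S$ and $\mathcal S'$ have disjoint columns, at most $n$ in total, then
$$\|\Pi_{U(\mathcal S)}\Pi_{U(\mathcal S')}\|\le2\delta+2\xi\le3\delta.\tag{9}$$
The same holds with $U(\mathcal S')$ replaced by the span of any such disjoint set of columns. Touching patches therefore share a column, so their atoms $a^*$ are at most $2L+1$ steps apart. If $\rho(\ell,\ell')\le3L^2$, it follows that $B_L(a^*_{\ell'})\subseteq B_{L^6}(a^*_\ell)$. Now G.2 gives P.4.

For P.3, note that $\{|\langle u_\ell,a\rangle|\ge2\tau\}$ has mass at least $\xi^2$, and that $h_\ell\ge1/2$ on this set. By (6) and (8), it contains an atom $b_\ell\in B_L(a_\ell^*)$ within $\xi$ of $V_\ell$. If $S_\ell$ meets $S_{\ell'}$, then $b_\ell$ and $b_{\ell'}$ are at most $4L+1$ steps apart. Since $\xi<\beta$, G.3 joins them by a chain of at most $L^2$ links whose interior atoms are regular.

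Assign the patches $\ell,\ell'$ to the endpoints of this chain, and assign each interior atom its label. Every atom of the chain is within $\xi$ of its assigned subspace. Consecutive patches therefore touch, because $1/m-2\xi\ge1/(2m)$. Thus $\rho(\ell,\ell')\le1$. ∎

### 5.4 Proof of Theorem 4.4

By P.4, the atoms fail to be typical with probability at most $k\xi+P(km/n)^L\le2k\xi$. Assume they are typical.

Join two summands if their labels are within distance $1$, and call the connected components *clusters*. A cluster has fewer than $L$ members, since $L$ connected members would have labels in one ball of radius $L$. Its labels thus have diameter at most $L-2$. By P.3, different clusters use disjoint columns.

*The selected set stays small.* In one round, choose a maximal subset of $\mathcal T$ with pairwise distances at least $2L+2$. For $j$ in this subset, the neighborhoods $j^{+L}$ have disjoint column sets of size at most $m$. By P.2, $\|\Pi_{E(j^{+L})}r\|\ge\|r\|/(10\sqrt k)$. The subset has at most $200k$ elements, since any $200k+1\le n/m$ of them would contradict C.2.

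At all times, therefore, $\mathcal S$ is covered by $200kL$ balls of radius $L^2+2L+1\le3L^2$. By P.4 it has at most $200kLm\le n/2$ columns. The summands use at most $km\le n/4$ columns. This justifies every use of the RIP below.

*The missed part contracts.* Call a cluster *missed* if one of its labels is outside $\mathcal S$. Let $x$ and $x'$ be the total codes of the missed clusters before and after a round. Then $x'$ is the restriction of $x$ to a set of coordinates. By P.1, with $U=U(\mathcal S)$ taken before the round,
$$r=\Phi x-\Pi_U\Phi x+e',\qquad\|e'\|\le2k\xi .$$
A cluster that is still missed afterwards has no label within distance $1$ of $\mathcal S\cup\mathcal T$. Its columns are thus disjoint from those of $\mathcal S$. By C.1 and (9),
$$\langle\Phi x',r\rangle\ge\|x'\|^2-5\delta\|x'\|\|x\|-3k\xi\|x'\|.\tag{10}$$
Take such a cluster, with $q$ members, code $x_c$, and one of its labels $j$. Then $\Phi x_c$ is within $q\xi$ of $U(j^{+L})$, and $j\notin\mathcal T$. Hence
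$$\langle\Phi x_c,r\rangle\le\Big(\frac{\|\Phi x_c\|}{8\sqrt k}+q\xi\Big)\|r\|.$$
Summing over at most $k$ clusters and applying Cauchy–Schwarz gives
$$\langle\Phi x',r\rangle\le(0.13\|x'\|+k\xi)\|r\|.\tag{11}$$
If $\|x'\|\ge100k\xi$, then $\|r\|\le1.03\|x\|$, and (10) and (11) yield $\|x'\|\le\|x\|/3$. Initially $\|x\|\le2k$, and this norm never increases. After $L$ rounds the missed code has norm at most $100k\xi$.

*The fit is local.* The $L$ shells $\ell^{+(2i+2)L}\setminus\ell^{+2iL}$ are disjoint and lie in $\ell^{+3L^2}$, so one of them contains no label. For that $i$, every label in $\mathcal S$ belongs to $\mathcal I_i\cup\mathcal O_i$. By P.1 and the bound on the missed code, the residual is at most $103k\xi$.

Now let $i,v,v'$ be those chosen by the algorithm, whose residual is no larger. By (9), $\|v\|,\|v'\|\le4k$. By P.2, $v$ and $v'$ are within $4k\xi$ of vectors $\Phi z$ and $\Phi z'$, with $z$ and $z'$ supported on the columns of $\mathcal I_i$ and $\mathcal O_i$ respectively.

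Let $I$ be the union of the clusters having a label within $2iL+1$ of $\ell$. All their labels are within $2iL+L$ of $\ell$, so $I$ has the two properties in the theorem. Let $x_I$ and $x_{I^c}$ be the total codes of the summands inside and outside $I$. Then
$$\|\Phi\big((x_I-z)+(x_{I^c}-z')\big)\|\le112k\xi .$$
By P.3 and the definition of clusters, $x_I-z$ and $x_{I^c}-z'$ have disjoint supports. The RIP gives $\|\Phi(x_I-z)\|\le114k\xi$, and hence $\|v-\Phi x_I\|\le120k\xi$. ∎

### 5.5 Proof of Theorem 4.1

We condition on the conclusions of Theorem 4.3.

*Demixing.* Suppose the summands are typical. If no label is within distance $1$ of $\ell$, then Theorem 4.4 and (9) give $\|\Pi_{V_\ell}v_\ell\|\le3\delta\|v_\ell\|+121s\xi$, so $\ell$ is not active. Patches at distance at least $3$ cannot both be within distance $1$ of the same label. The list therefore has at most $s$ entries.

Call a regular summand $a_j$ *isolated* if no other label is within $3L^2$ of its own. In that case Theorem 4.4 gives $\|v_\ell-a_j\|\le120s\xi\le\varepsilon$ for every $\ell$ within distance $2$ of $\ell(a_j)$. In particular $\ell(a_j)$ is active, and by maximality one such $\ell$ is chosen. Conditionally on any regular value of $a_j$, it fails to be isolated with probability at most $sm/n$, by P.4. Thus for every Borel set $\mathcal B$,
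$$\mathbb P(a_j\in\mathcal B\text{ and }a_j\text{ is within }\varepsilon\text{ of the list})\ge\mu(\mathcal B)(1-sm/n)-2s\xi.\tag{12}$$
Taking $\mathcal B=\mathcal D$ proves part 2.

*Statistics.* Fix $\ell$ and put $G=\chi_\ell f$, which is bounded by $1$ and is $Z^{O(1)}$-Lipschitz. By (9), $\Gamma_\ell$ is well defined, and $x-\Gamma_\ell x$ is a vector of $U(\mathcal R)$ with norm at most $2\|x\|$. Define
$$\pi(a)=\begin{cases}\Gamma_\ell a&\text{if }a\text{ is regular and }\rho(\ell(a),\ell)\le2L,\\0&\text{otherwise,}\end{cases}\qquad\varphi(k)=\mathbb E\,G\Big(\sum_{j\le k}\pi(a_j)\Big).$$

First, (4) approximates $\varphi(is)$. By P.1, $\Gamma_\ell$ maps every atom with label in $\mathcal R$ to a vector of norm at most $3\xi$. For typical summands, Theorem 4.4 therefore gives
$$\Big\|\Gamma_\ell\mathrm{Loc}_\ell(y)-\sum_j\pi(a_j)\Big\|\le363k\xi.$$
So (4) is within $Z^{O(1)}\xi$ of $\varphi(is)$.

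Second, $\varphi(1)$ is within $Z^{O(1)}\xi$ of $\mathbb EG(a)$. Let $a$ be regular. If $\rho(\ell(a),\ell)\le1$, then $\|\pi(a)-a\|\le2\xi$. Otherwise $a$ uses no column of $S_\ell$, and P.2 gives
$$|\langle u_\ell,a\rangle|\le\frac\tau{10}+2\delta,\qquad|\langle u_\ell,\Gamma_\ell a\rangle|\le|\langle u_\ell,a\rangle|+2\|\Pi_{U(\mathcal R)}u_\ell\|\le\frac{3\tau}{10}+8\delta\le\frac\tau2 .$$
In this case $|G(a)|$ and $|G(\pi(a))|$ are both at most $e^{-L}$, by (3).

Third, extrapolation is accurate. For further independent atoms $a'_1,\dots,a'_{J'}$,
$$\Delta^{J'}\varphi(k)=\mathbb E\sum_{I\subseteq\{1,\dots,J'\}}(-1)^{J'-|I|}\,G\Big(\sum_{j\le k}\pi(a_j)+\sum_{i\in I}\pi(a_i')\Big).$$
The sum vanishes unless every $\pi(a'_i)$ is nonzero. By P.4, $|\Delta^{J'}\varphi|\le(2m/n)^{J'}$, so Lemma 5.1 bounds the extrapolation error by $2^{-J'}$.

Finally, $\sum_\ell\chi_\ell=1-w_P$ and $2^{J'}\le Z^{O(1)}$. The total error is at most $P2^{-J'}+Z^{O(1)}\xi\le\varepsilon\beta$. Each average (4) can be estimated with failure probability $\xi$ at cost $\xi^{-O(1)}$. This proves part 3, with failure probability $Z^{O(1)}\xi$.

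*Dictionary recovery.* By a union bound, all the estimates of $\mathbb Ef_b$ are accurate to $\beta/4$, except with probability $Z^{O(1)}\xi$. A retained vector $b$ then has $\mathbb Ef_b>0$, so it is within $4\varepsilon$ of an atom.

Among the atoms whose $\varepsilon$-balls have mass at least $\beta$, choose a maximal set with pairwise distances above $2\varepsilon$. It has at most $1/\beta$ members. By (12), each demixed sample supplies a vector $b$ within $2\varepsilon$ of a given member with probability at least $\beta/2$. Every member therefore receives such a vector, except with probability $Z^{-2}$. This vector has $\mathbb Ef_b\ge\beta$ and is retained. Maximality completes the proof of part 1. ∎

## 6. Conclusion

Local, connected dictionaries can be learned in polynomial time at almost-linear sparsity, even when they are continuous. Averages over samples determine the spans of their patches, and these spans expose individual atoms inside individual samples.

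Several questions remain. Our extrapolation uses independence of the summands, and we do not know how to allow repulsion between sources. Slowly decaying kernels, such as the sinc kernel of a sharp aperture, fall outside G.2. It would also be valuable to determine the optimal sample complexity, which our analysis does not approach.

## Appendix A. Technical Proofs

### A.1 Proof of C.1–C.3

The RIP says that $\|\Phi_S^T\Phi_S-I\|\le\delta$ for $|S|\le n$. This gives C.1 and the first part of C.2. If $E_j$ is spanned by the columns in $S_j$, then $\|\Pi_{E_j}r\|^2\le\|\Phi_{S_j}^Tr\|^2/(1-\delta)$. Summing over $j$ gives the second part.

For C.3, let $p_i$ be the probability that an atom uses column $i$. Then $p_i\le m/n$ and $\sum_ip_i\le m$. Since $\|\psi(a)\|^2\le2$, we have $\mathbb E\langle u,a\rangle^2\le2\sum_ip_i\langle u,\phi_i\rangle^2$. The $n$ largest values of $\langle u,\phi_i\rangle^2$ sum to at most $2$, so all others are at most $2/n$. The total is at most $2(2m/n+2m/n)$. ∎

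### A.2 Proof of Lemma 5.1

The Lagrange weights are $c_i=\prod_{j\ne i}(1/s-j)/(i-j)$, so $|c_i|\le\binom{J-1}{i}$. If $s=1$ there is no error. Otherwise the error is the divided difference $\varphi[0,1,s,\dots,(J-1)s]$ multiplied by $\prod_{i<J}(1-is)$. This product has absolute value at most $s^JJ!$.

Let $X$ be a set of $J+1$ integers, and form $Y$ by adding a missing integer between $\min X$ and $\max X$. The recursion for divided differences shows that $\varphi[Y\setminus\{x\}]$ is affine in $x\in Y$. So $\varphi[X]$ is a convex combination of $\varphi[Y\setminus\{\min X\}]$ and $\varphi[Y\setminus\{\max X\}]$. By induction on $\max X-\min X$, it is a convex combination of divided differences on consecutive integers. These equal $\Delta^J\varphi(k)/J!$. ∎

### A.3 Proof of Lemma 5.3

Group the columns of $\Psi$ by their first index. Block $(i,j)$ of $\Psi^T\Psi$ is
$$\langle\phi_i,\phi_j\rangle\,(\Phi_{\Omega_i}^T\Phi_{\Omega_j})^{\otimes(t-1)}.$$
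A diagonal block is within $(1+\delta)^t-1\le2t\delta$ of the identity. An off-diagonal block has norm at most $\delta\alpha_{ij}^{t-1}$, where $\alpha_{ij}=\|\Phi_{\Omega_i}^T\Phi_{\Omega_j}\|\le1+\delta$.

Fix $i$, and take any set $T$ of at most $n/m$ indices. The union $\Omega$ of the $\Omega_j$ with $j\in T$ has at most $n$ columns. Each column lies in at most $m$ of the sets $\Omega_j$, because $j'\in\Omega_j$ exactly when $j\in\Omega_{j'}$. Therefore
$$\sum_{j\in T}\alpha_{ij}^2\le m\|\Phi_{\Omega_i}^T\Phi_\Omega\|_F^2\le2m^2.$$
Let $T$ index the $\lfloor n/m\rfloor$ largest values of $\alpha_{ij}$. These contribute at most $3m^2$ to $\sum_j\alpha_{ij}^{t-1}$. All others satisfy $\alpha_{ij}^2\le4m^3/n\le n^{-1/2}$, and together contribute at most $Kn^{-(t-1)/4}\le1$. The block Schur test gives
$$\|\Psi^T\Psi-I\|\le(2t+4m^2)\delta\le\delta_1.\qquad∎$$

### A.4 Proof of Corollary 4.2

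In this proof, constants may depend on $d,\gamma,c_0$ and $A$. Put $\beta=c\varepsilon^d/K$, and take integers
$$r\asymp(\log Z)^{1/\gamma},\qquad L\asymp r,\qquad m\asymp(rL^6)^d,$$
choosing sufficiently large constants in this order. A Gaussian matrix satisfies the RIP in G.1 with probability at least $1-2e^{-c\delta^2M}$ whenever $n\log(eK)\le c\delta^2M$ (Foucart and Rauhut, 2013, Chapter 9). Take the largest such $n$. For large $B$, the hypothesis on $s$ ensures that $n\ge\sqrt M$, $\Lambda>2r$ and $s\le n/(m^6L^3)$. The RIP then fails with probability at most $1/K$.

When the RIP holds, the columns have norm at most $2$, so $D$ is $C$-Lipschitz. Multiply $\kappa$ by a continuous cutoff equal to $1$ within radius $r/2$ and $0$ beyond radius $r$. The resulting map $\widetilde D$ is uniformly within $Z^{-A}/M$ of $D$. The data are therefore samples from the law $\mu$ of $\pm\widetilde D(\theta)$, with noise at most $Z^{-A}$.

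We check that $\mu$ is good. Its atoms are $m$-sparse with squared norms in $[c_0/2,1]$, which gives G.1. One step moves the position by at most $2r$. Thus $B_{L^6}(a)$ uses at most $m$ columns and has mass at most $m/K\le m/n$, which gives G.2.

For a small constant $h$, atoms with positions within $3h$ have inner product at least $c_0/4\ge1/m$ in absolute value. Every ball of positions of radius $h$ has probability at least $\beta$. Atoms within $5L$ steps have positions within $10rL$. Mark the segment between these positions at intervals of $h$, and choose an atom outside $\mathcal N$ with position within $h$ of each mark. This chain has $O(rL)\le L^2$ links, which gives G.3.

Since $D$ is Lipschitz, the $\varepsilon$-ball about every atom has mass at least $\beta$. Part 1 of Theorem 4.1 applies, and undoing the cutoff costs less than $\varepsilon$. ∎

### A.5 Proof of Proposition 4.5

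Let $X_+$ and $X_-$ be $\mathrm{Binomial}(M,1/2)$ conditioned to be even and odd respectively. Their generating functions are $2^{-M}\big((1+z)^M\pm(1-z)^M\big)$. The difference vanishes to order $M$ at $z=1$, so their moments of order below $M$ agree. Let $i$ be independent and uniform on $\{1,\dots,M/2\}$, and let $\mathbf e_j$ denote the coordinate vectors.

For part 1, use the atoms $\frac12(\mathbf e_i+M^{-2}X_\pm\mathbf e_{i+M/2})$. Both laws are good with $\Phi=I$, by the first block example. Their supports are at Hausdorff distance $1/(2M^2)$. Their moments of order below $M$ agree, and hence so do those of the samples.

For part 2, use the atoms $\frac12(\mathbf e_i+M^{-2}X_\pm\mathbf e_M)$. A sample depends on the $s$ copies of $X_\pm$ only through their sum. For two copies, the generating functions differ by $4^{1-M}(1-z^2)^M$, so the total variation distance is $2^{1-M}$. For $s$ copies it is at most $s2^{-M}$, and for $N$ samples it is at most $Ns2^{-M}$. Success with probability $2/3$ requires this to be at least $1/3$. ∎
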